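# Exact overfitting of deep multilayer perceptrons with ReLU hidden units in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a deep multilayer perceptron (MLP) with ReLU units overfits when it is fitted by least squares with unconstrained weights, and how this depends on the true regression function. The inputs, of dimension $d$, and the noise are standard Gaussian. The network has $L$ hidden layers of width $k$, with $k,L\to\infty$, $\ln L=o(\ln k)$ and $d/(kL)\to\infty$. The sample size $n$ is proportional to $\mathcal C=dkL\ln k$. The regression function $f_0$ is any MLP with bounded fourth moment whose width and depth are smaller by a fixed factor. We prove that the minimal training error is $\exp(-2(\mathcal C-I_n)/n)+o_P(1)$, where $I_n$ is the information that the sample carries about a random rotation of $f_0$. We then prove that, away from the jumps of the Bayes learning curve, the training and expected test errors of every approximate least squares estimator add up asymptotically to twice the Bayes test error. Here the test error is averaged over the rotation, and predictions are clipped at a level sent to infinity after $n$. Explicit examples show that the same network can fit most of the variance of random labels and yet generalize almost optimally on a complex target, without regularization.

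*Keywords:* regression models, deep neural networks, ReLU functions, overfitting, mutual information, rate-distortion theory

## 1. Introduction

In a regular parametric model, overfitting depends to first order only on the number of parameters. Neural networks behave differently. Zhang et al. [19] observed that an architecture which generalizes on real labels can also fit random ones. Rynkiewicz [15] proposed that the overfitting of a deep ReLU network is governed by the difference between the complexity of the network and that of the regression function. His simulations raised a second question. In dimension 2000, his smallest network had training and test errors 0.72 and 1.31 on pure noise, but 0.81 and 1.47 when the regression function was itself an MLP. It overfitted less and predicted worse, and this was left unexplained. We answer both questions for global least squares in a high-dimensional limit.

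We observe $n$ independent copies $(X_i,Y_i)$ of

$$Y=f_0(X)+\varepsilon,\qquad X\sim\mathcal N(0,\mathrm{Id}_d),\quad \varepsilon\sim\mathcal N(0,1), \tag{1}$$

with $X$ and $\varepsilon$ independent. Let $\mathcal F(k,L)$ be the set of functions computed by an MLP with $L$ hidden layers of $k$ ReLU units, a linear output and arbitrary real weights and biases. The minimal training error is

$$\mathrm{Tr}_n=\inf_{f\in\mathcal F(k,L)}\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$

We let the network grow, with $d\gg kL$ and $n$ proportional to $\mathcal C=dkL\ln k$, and we take for $f_0$ any network that is smaller by a fixed factor. Under assumptions **H-1** and **H-2** of Section 3, we prove

$$-\frac n2\ln \mathrm{Tr}_n=\mathcal C-I_n(f_0)+o_P(n), \tag{2}$$

where $I_n(f_0)$ is a mutual information that does not involve the fitted network. Thus the overfitting is, to first order, a difference of two complexities. Under a further continuity assumption **H-3**, every clipped approximate least squares estimator satisfies, in the limit,

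$$\text{training error}+\text{test error}=2\times\text{Bayes test error}. \tag{3}$$

### *Known asymptotics for MLP regression models*

For a fixed identifiable network, the decrease in the sum of squared errors has a chi-square limit (White [18]). With redundant units it can be of order $\ln n$ (Fukumizu [9]). Rynkiewicz [15] considers fixed deep ReLU networks with bounded weights. In all these settings the training error tends to the noise variance.

Exact high-dimensional limits are known for random features (Mei and Montanari [14]) and for quadratic networks with one hidden layer (Erba et al. [8]). For deep networks, Barbier et al. [3] predict the Bayes error by methods of statistical physics. Bartlett et al. [4] determine the order of the VC-dimension of deep ReLU networks. We use their counting argument, and our construction is related to their bit extraction and to the sawtooth networks of Telgarsky [16].

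The closest results to (3) come from compression. Donoho [7] showed that a shortest description of noisy data behaves like a posterior sample, which doubles the Bayes risk. Weissman and Ordentlich [17] identified the empirical distribution of good lossy codes. Manoj and Srebro [13] obtained the limiting test error of the shortest interpolating program, and Harel et al. [10] did so for minimal and random interpolating threshold networks with binary weights. In [10] the teacher is small compared with the sample, and separate units store the noise.

To our knowledge, neither error has been determined before for global least squares in a deep ReLU network in a regime where the overfitting does not vanish. The main difficulty is that our target may fill nearly all of the network and may be only partly learnable. The same weights must then both learn the target and store the noise.

Section 2 defines the complexity of a regression function. Section 3 states the results for MLP models, and Section 4 evaluates them on examples. The proofs are in the appendix.

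## 2. Information carried by the regression function

We use the following notation.

- $\|\cdot\|_2$ is the $L^2$ norm for the standard Gaussian measure, and $|\cdot|$ is the Euclidean norm.
- $\varphi_D$ is the density of $\mathcal N(0,D)$, and $\varphi=\varphi_1$.
- $[y]_B=\max(-B,\min(y,B))$.
- $\mathcal V$ is the set of $r\times d$ matrices with orthonormal rows, and $\mu$ is its uniform law.

Let $f\in L^2$, let $O$ be a uniform orthogonal matrix, and suppose that $Y_i=f(OX_i)+\varepsilon_i$. The class $\mathcal F(k,L)$ and the law of the inputs are rotation invariant, so the law of $\mathrm{Tr}_n$ does not depend on $O$. From now on $P$ and $E$ refer to this rotated model, and $X,Y$ denote the whole sample. The conditional density of $Y$ given $X$ is

$$\pi(Y|X)=\int\prod_{i=1}^n\varphi\big(Y_i-f(O'X_i)\big)\,dO'.$$

If $f(x)=g(U_0x)$ with $U_0\in\mathcal V$, then the model depends only on $U=U_0O$, which has law $\mu$.

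Let $b_m$ be the posterior mean of $f\circ O$ given the first $m$ observations. Define

$$I_m(f)=I(O;Y_1,\dots,Y_m\mid X_1,\dots,X_m),\qquad \mathcal E_m(f)=E\|b_m-f\circ O\|_2^2 .$$

The quantity $I_m(f)$ measures what can be learned about $f$ from $m$ observations when its shape is known but its orientation is not. The Bayes test error is $1+\mathcal E_m(f)$. Since $b_m$ commutes with rotations of the inputs, this is also the smallest test error at $f$ itself among the estimators that have this property.

The first lemma collects facts of a standard type (see Cover and Thomas [6] and Haussler and Opper [11]).

**Lemma 2.1.** *Let $G_m=I_{m+1}(f)-I_m(f)$.*

1. *$G_m$ is nonincreasing, and $0\le G_m\le\frac12\ln(1+\mathcal E_m)\le\frac12\ln(1+\|f\|_2^2)$. Along any sequence of functions with bounded fourth moments, $G_m\to0$ implies $\mathcal E_m\to0$.*
2. *If $\|f-f'\|_2\le1/2$, then $|I_n(f)-I_n(f')|\le2n\|f-f'\|_2$.*
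3. *Uniformly over functions with bounded fourth moments,*
$$-\ln\pi(Y|X)=I_n(f)+\tfrac n2\ln(2\pi e)+O_P(\sqrt n).$$
4. *If $f(x)=g(U_0x)$, where $U_0\in\mathcal V$, $r\le k$ and $g$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, then $I_n(f)\le rd\ln(3k^2\Lambda)+n/k^2$.*

For bounded functions we also need exponential concentration.

**Lemma 2.2.** *Let $f(x)=g(U_0x)$ with $U_0\in\mathcal V$ and $|g|\le B$, where $B\ge1$. Let $\Gamma:\mathbb R^r\to[-2B,2B]$ be continuous, and put*

$$\Phi_1=-\frac1n\ln\pi(Y|X),\qquad \Phi_2=\min_{W\in\mathcal V}\frac1n\sum_{i=1}^n\big(Y_i-\Gamma(WX_i)\big)^2 .$$

*There is an absolute constant $c_0>0$ such that, for $j=1,2$ and $0<t\le1$,*

$$P(|\Phi_j-E\Phi_j|>t)\le6\exp(-c_0t^2n/B^4).$$

## 3. Application to MLP models

The quantities $d,k,L$ and the function $f_0$ depend on $n$, and limits are taken as $n\to\infty$. Put $T=k^L$ and $\mathcal C=dk\ln T$.

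**H-1**: We have $k\to\infty$, $L\to\infty$, $\ln L=o(\ln k)$, $d/(kL)\to\infty$ and $\mathcal C/n\to R\in(0,\infty)$.

**H-2**: There are constants $\alpha\in(0,1)$ and $M$ such that $f_0\in\mathcal F(\lfloor\alpha k\rfloor,\lfloor\alpha L\rfloor)$ and $\|f_0^2\|_2^2\le M$.

For example, one may take $L=\lceil\ln k\rceil$ and $d=k^2$. The depth may grow arbitrarily slowly. The number of parameters is $p\sim dk$, so $n/p\to\infty$. Assumption **H-2** bounds the fourth moment of $f_0$, but neither its weights nor its Lipschitz constant. A smaller network belongs to $\mathcal F(k,L)$, because we can add null units and pass a scalar through a layer with two units.

Let $\langle y\rangle$ be the point of the grid $\{j/k:|j|\le k^2\}$ nearest to $y$, with ties rounded down. The next lemma follows the argument of [4].

**Lemma 3.1.** *Under **H-1**, the functions $\langle f\rangle$, $f\in\mathcal F(k,L)$, have at most $\exp(\mathcal C+o(n))$ distinct restrictions to any set of at most $n\lceil\ln k\rceil$ points.*

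### *Noise made by the network*

To show that all this capacity can be used, we make the network imitate noise. Fix $\rho,\beta,D\in(0,1)$, $\delta\in(0,\beta/3)$ and $B\ge3$. Put

$$r=\lfloor\rho k\rfloor,\qquad q=\lceil\sqrt L\rceil,\qquad \eta=e^{-B}.$$

Let $t_l$ be the standard Gaussian quantile of order $l/q$, and let $\mathrm{tri}(u)\in[0,1]$ be the distance from $u$ to $2\mathbb Z$. For $z\in\mathbb R^r$ define

$$v(z)=\sum_{j=1}^r\sum_{l=1}^{q-1}(z_j-t_l)_+,\qquad h(z)=\mathrm{tri}\big(T^\beta v(z)\big).$$

Choose a continuous piecewise linear function $\psi:[0,1]\to[-B,B]$, not depending on $n$, such that for $V$ uniform on $[0,1]$,

$$\text{the density of }\psi(V)\text{ is at most }(1+\eta)\varphi_{1-D}. \tag{4}$$

The quantile function of a fine histogram of $\mathcal N(0,1-D)$ conditioned on $[-B,B]$ has this property, since $(1-e^{-B^2/2})^{-1}<1+\eta$.

**Lemma 3.2.** *Assume **H-1**, **H-2** and $\alpha+5\delta\le\beta$, and fix $0<B_0\le B$. Suppose that the first hidden layer of $f_0$ has at most $r$ units, so that $f_0(x)=g_0(U_0x)$ with $U_0\in\mathcal V$. For large $n$ the following hold.*

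1. *There is a $T^{\beta-3\delta}$-Lipschitz function $g$ with $|g|\le B_0$ and $\|g-[g_0]_{B_0}\|_2\to0$.*
2. *If $\alpha\le\rho$, there is a function $\Gamma:\mathbb R^r\to[-2B,2B]$ equal to $[g_0]_{B_0}+\psi\circ h$ on $[-k,k]^r$ such that, for every $W\in\mathcal V$, the map $x\mapsto\Gamma(Wx)$ is an MLP of width at most $(1+\rho)k/2$ and depth $(\beta+o(1))L$.*

Given $g$, we compare two models in which $U$ has law $\mu$:

$$P:\ Y_i=g(UX_i)+\varepsilon_i,\qquad\qquad \tilde P:\ Y_i=g(UX_i)+\psi(h(UX_i))+\sqrt D\,\varepsilon_i .$$

Under $\tilde P$, part of the noise has been replaced by a function of the same weights $U$ that carry the signal. Let $\pi$ and $\tilde\pi$ be the two conditional densities of $Y$ given $X$, and write $I_n(g)$ for the information in the first model.

**Proposition 1.** *Assume **H-1**, and let $g$ be $T^{\beta-3\delta}$-Lipschitz with $|g|\le B$. With $\tilde P$-probability tending to one,*

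$$\tilde\pi(Y|X)\le e^{3\eta n}\Big(\pi(Y|X)+(2\pi eD)^{-n/2}e^{-\rho(\beta-2\delta)\mathcal C}\Big). \tag{5}$$

*If $0<t\le1$ and $3\eta<c_0t^2/B^4$, then, with $\tilde P$-probability tending to one, we also have*

$$-\ln\pi(Y|X)\le I_n(g)+\tfrac n2\ln(2\pi e)+2tn. \tag{6}$$

When the second term in (5) is the smaller one, the two models agree up to a small exponential factor. Data from $P$ can then be fitted as well as data from $\tilde P$. This gives the upper bound in our first theorem.

### *Training and test errors*

**Theorem 3.3.** *Under **H-1** and **H-2**,*

$$\mathrm{Tr}_n=D_n+o_P(1),\qquad\text{where}\quad D_n=\exp\Big(-\frac2n\big(\mathcal C-I_n(f_0)\big)\Big).$$

*Moreover, $\limsup D_n\le1$.*

The capacity of the network is therefore split without loss: $I_n(f_0)$ goes to the target, and the remainder fits noise. Pure noise gives the smallest possible training error, $e^{-2R}$.

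An *approximate least squares estimator* is a measurable function $\hat f\in\mathcal F(k,L)$ of the data whose training error is $\mathrm{Tr}_n+o_P(1)$. Its expected test error after clipping is

$$\mathrm{Te}_{n,B}=1+E\big\|[\hat f]_B-f_0\circ O\big\|_2^2 .$$

If $\hat f$ commutes with rotations of the inputs, the average over $O$ has no effect, and this is its test error in model (1). The last assumption says that $n$ does not sit at a jump of the Bayes learning curve.

**H-3**: We have $\lim_{\gamma\to0}\limsup_n\big(\mathcal E_{\lfloor(1-\gamma)n\rfloor}(f_0)-\mathcal E_n(f_0)\big)=0$.

This curve is bounded and monotone. For a given sequence of networks and targets, Helly's theorem thus gives a subsequence along which **H-3** holds, with $n=\lfloor\mathcal C/R\rfloor$, for all but countably many $R$.

**Theorem 3.4.** *Under **H-1**, **H-2** and **H-3**, every approximate least squares estimator satisfies*

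$$\limsup_n\big|D_n+\mathrm{Te}_{n,B}-2\big(1+\mathcal E_n(f_0)\big)\big|\le\frac{C}{B}$$

*for all $B\ge1$, where $C$ depends only on $M$.*

In regular models, the training and test errors are symmetric about the noise variance to first order in $p/n$. Here the symmetry persists when the overfitting is of order one, but its center moves to the Bayes test error. Finding the minimum is enough to determine the test error, whichever minimizer is selected.

## 4. Some explicit cases

**Proposition 2.** *Assume **H-1**.*

1. *Let $f_0$ satisfy **H-2**. Suppose that its Lipschitz constant is $k^{o(L)}$, or that its first hidden layer has $o(k)$ units. Then $I_n=o(n)$, $\mathcal E_n\to0$, and **H-3** holds.*
2. *Let $\lambda\in(0,1)$, $S>0$ and $C_S=\frac12\ln(1+S)$. There are networks $f_0$ satisfying **H-2**, with $\|f_0\|_2^2\to S$, such that*
$$I_n(f_0)=\min(\lambda\mathcal C,\,nC_S)+o(n).$$
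*If $\lambda R<C_S$ then $\mathcal E_n\to0$, and if $\lambda R>C_S$ then $\mathcal E_n\to S$. In both cases **H-3** holds.*

Table 1 follows from Proposition 2 and the two theorems. Its last line is the case $f_0=0$, rescaled.

Table 1: Limiting errors, as $n\to\infty$ and then $B\to\infty$

| Data | Training error | Test error |
|---|---|---|
| Pure noise, or a target of type 1 | $e^{-2R}$ | $2-e^{-2R}$ |
| Target of type 2, $\lambda R<C_S$ | $e^{-2(1-\lambda)R}$ | $2-e^{-2(1-\lambda)R}$ |
| Target of type 2, $\lambda R>C_S$ | $(1+S)e^{-2R}$ | $(1+S)(2-e^{-2R})$ |
| Random labels $\mathcal N(0,1+S)$ | $(1+S)e^{-2R}$ | $(1+S)(2-e^{-2R})$ |

*Redundant units.* At this scale, the number of redundant units does not determine the overfitting. A target with $0.99k$ units per layer, $0.99L$ layers and weight matrices of bounded operator norm is of type 1. The network overfits it as much as it overfits pure noise.

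*Random labels.* Take $S$ large, $R$ slightly below $C_S$ and $\lambda$ close to 1. On random labels the network reduces the error from $1+S$ to about 1, and its test error is about $1+2S$. On the true labels its training and test errors are both close to the optimal value 1. This holds for every approximate least squares estimator, so no preference of the training algorithm is involved.

*Less overfitting with worse prediction.* In the third line, both errors are larger than for pure noise. The training error increases because the target uses up capacity. The test error increases because the sum of the two errors exceeds 2 by twice the unlearned signal $\mathcal E_n$. This is the pattern reported in [15], where the sums for the smallest network are 2.03 on noise and 2.28 on the MLP target. Those runs use stochastic gradient descent with two hidden layers, and the sums depart from 2 at larger widths even on noise. They lie outside our assumptions, and the comparison is only qualitative.

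## 5. Conclusion

Under **H-1** and **H-2**, the overfitting of a deep ReLU network is its capacity minus the information that the sample contains about the regression function. Under **H-3** as well, the training error and the Bayes error together determine the test error of clipped least squares. These results concern global minimizers and a depth tending to infinity. They do not cover a fixed depth, a target that fills the architecture completely, or the solutions reached by gradient descent.

## Appendix

We use the Efron–Stein, bounded differences and Gaussian concentration inequalities (see [5]), and Hoeffding's inequality for sampling with or without replacement [12]. We also use three standard facts.

**(F1)** [2, Theorem 8.3] For $m\ge p$, any $m$ polynomials $u_j$ of degree at most $l$ in $p$ real variables produce at most $2(2eml/p)^p$ vectors $(\mathbf 1\{u_j>0\})_j$.

**(F2)** (Symmetrization, see [5].) Suppose that a class of functions bounded by 1 has at most $\Pi$ restrictions to any $N$ points. Then the expected largest deviation between its empirical means on $N$ independent points and its true means is at most $2\sqrt{2\ln(2\Pi)/N}$.

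**(F3)** For $a\le b$, an $a\times b$ standard Gaussian matrix has operator norm at most $3\sqrt b$ with probability tending to one as $b\to\infty$.

## 6. Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1, part 1.* Let $H$ denote differential entropy. By the chain rule,

$$G_m=H(Y_{m+1}\mid X_1,\dots,X_{m+1},Y_1,\dots,Y_m)-\tfrac12\ln(2\pi e).$$

This is nonincreasing by exchangeability. The Gaussian bound on entropy, applied to $Y_{m+1}-b_m(X_{m+1})$, gives the stated inequalities.

Let $A=f(OX_{m+1})$, and let $A'$ be a conditionally independent copy given $X_{m+1}$ and the first $m$ observations. Then $\mathcal E_m=\frac12E(A-A')^2$. Also, $G_m$ is the expected Kullback–Leibler divergence of $\mathcal N(A,1)$ from the predictive law. By Pinsker's inequality, the expected total variation distance between $\mathcal N(A,1)$ and $\mathcal N(A',1)$ is at most $\sqrt{2G_m}$. If $G_m\to0$, then $A-A'\to0$ in probability, and in $L^2$ by the fourth moment bound.

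*Part 2.* Let $\tau=\|f-f'\|_2>0$. The responses for $f'$ have the law of $Y^{(1)}+Y^{(2)}$, where

$$Y^{(1)}_i=f(OX_i)+\sqrt{1-\tau}\,\varepsilon_i,\qquad Y^{(2)}_i=(f'-f)(OX_i)+\sqrt\tau\,\varepsilon_i',$$

with independent noises. These vectors are independent given $(O,X)$, so

$$I_n(f')\le I(O;Y^{(1)}|X)+I(O;Y^{(2)}|X).$$

Adding independent noise increases entropy, so the first term is at most $I_n(f)-\frac n2\ln(1-\tau)$. The second is at most $\frac n2\ln(1+\tau)$. Hence $I_n(f')\le I_n(f)+2n\tau$, and we conclude by symmetry.

*Part 3.* The variable $\iota=\sum_i\ln\varphi(\varepsilon_i)-\ln\pi(Y|X)$ has mean $I_n$, and its law given $O$ does not depend on $O$. Let $\iota^{(i)}$ and $\nu_i$ be this variable and the posterior law computed without observation $i$. By Jensen's inequality and $\varphi\le\varphi(0)$,

$$-\tfrac12\varepsilon_i^2\le\iota-\iota^{(i)}\le\tfrac12\int\big(Y_i-f(O'X_i)\big)^2\nu_i(dO').$$

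Since $X_i$ is independent of $\nu_i$, both sides have bounded second moments. The Efron–Stein inequality gives $\mathrm{Var}(\iota)=O(n)$. Finally, $\sum_i\ln\varphi(\varepsilon_i)=-\frac n2\ln(2\pi e)+O_P(\sqrt n)$.

*Part 4.* Let $\bar U$ be the point nearest to $U$ in a $1/(k\Lambda)$-net of $\mathcal V$ for the Frobenius norm. The net can be chosen with at most $(3k^2\Lambda)^{rd}$ points. Then $I_n\le rd\ln(3k^2\Lambda)+I(U;Y|X,\bar U)$, and the last term is at most $\frac n2E(g(UX_1)-g(\bar UX_1))^2\le n/k^2$. ∎

*Lemma 2.2.* Condition on $U$; the laws of $\Phi_1$ and $\Phi_2$ do not depend on it. For $u\in\{g,\Gamma\}$, put

$$a_i=u(WX_i)-g(UX_i),\qquad S_u(W)=\sum_i(\varepsilon_ia_i-a_i^2/2).$$

Then $|a_i|\le3B$, and

$$n\Phi_1=\tfrac n2\ln(2\pi)+\tfrac12|\varepsilon|^2-\ln\int e^{S_g}d\mu,\qquad n\Phi_2=|\varepsilon|^2-2\max_WS_\Gamma(W).$$

Given $X$, both $\ln\int e^{S_g}d\mu$ and $\max_WS_\Gamma$ are $3B\sqrt n$-Lipschitz in $\varepsilon$. Their expectations over $\varepsilon$ change by at most $11B^2$ when one $X_i$ is changed. Gaussian concentration, the bounded differences inequality and the chi-square tail bound give the result. ∎

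## 7. Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Take $N=n\lceil\ln k\rceil$ points. Once the activation patterns of the earlier layers on these points are fixed, the $Nk$ preactivations of the next layer are polynomials of degree at most $L+1$ in the $p$ parameters. Once all patterns are fixed, the rounded outputs are determined by the signs of $2k^2N$ such polynomials. By (F1), the number of restrictions is at most

$$2^{L+1}\Big(\frac{2eNk(L+1)}p\Big)^{pL}\Big(\frac{4eNk^2(L+1)}p\Big)^{p}.$$

Since $p\sim dk$ and $NL/p=k^{o(1)}$, the logarithm of this bound is $(1+o(1))\mathcal C$. ∎

*Lemma 3.2, part 1.* On a line, each hidden layer of $g_0$ multiplies the number of affine pieces by at most $\alpha k+1\le k$. Hence $g_1=[g_0]_{B_0}$ has total variation at most $2B_0T^\alpha$ on every line.

Let $Z,\xi$ be independent standard Gaussian vectors in $\mathbb R^r$. Put $u=T^{-\alpha-\delta}$ and $g(z)=Eg_1(z+u\xi)$. Then $g$ has Lipschitz constant at most $B_0/u\le T^{\beta-3\delta}$. Given $\xi$, integrate along lines parallel to $\xi$, on which the conditional density of $Z$ is at most 1. This gives

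$$E|g_1(Z+u\xi)-g_1(Z)|\le2B_0T^\alpha u\sqrt r\to0 .$$

As both functions are bounded, $\|g-g_1\|_2\to0$.

*Part 2.* Let $w=\lfloor(1-\rho)k/2\rfloor$ and $z=Wx$. The first layer computes the $r$ values $(z_j+k)_+$. For $z\in[-k,k]^r$, these values determine $z$ affinely and can be passed on unchanged. In each of the following layers, $w-1$ further units compute terms of $v(z)$, and one unit accumulates them. After $O(q)=o(L)$ layers, both $z$ and $v(z)\in[0,k^3]$ are available. The network then splits into two branches.

The first branch has at most $r$ units per layer. It computes $g_0$, clips it at $B_0$, and passes the result on.

The second branch has $w$ units per layer. One such layer computes $u\mapsto\mathrm{tri}(wu)$ on $[0,1]$, and $\mathrm{tri}(w\,\mathrm{tri}(u))=\mathrm{tri}(wu)$ for every real $u$. Let $J$ be the least integer with $w^J\ge T^\beta k^3$, so that $J=(\beta+o(1))L$. Applied to $T^\beta v(z)/w^J$, these $J$ layers give $h(z)$. One more layer computes $\psi$, extended by constants outside $[0,1]$.

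The output is the sum of the two branches, and it is bounded by $2B$ everywhere. ∎

## 8. Proof of Proposition 1

Put $\Lambda=T^{\beta-3\delta}$ and $s=T^{-\beta+2\delta}$, so that $\Lambda s=T^{-\delta}$. Every fixed positive power of $T$ dominates every fixed power of $k$. Write

$$\ell(y|z)=\varphi(y-g(z)),\qquad \tilde\ell(y|z)=\varphi_D\big(y-g(z)-\psi(h(z))\big).$$

Set $\ell_W(Y|X)=\prod_i\ell(Y_i|WX_i)$, and define $\tilde\ell_W$ in the same way. Then $\pi=\int\ell_W\,d\mu$ and $\tilde\pi=\int\tilde\ell_W\,d\mu$.

For $z\in\mathbb R^r$ and a unit vector $e$, call $(z,e)$ *good* if

$$\min_{j,l}|z_j-t_l|>k^{-2}\qquad\text{and}\qquad|e\cdot\nabla v(z)|\ge\frac1{2\sqrt r},$$

and *bad* otherwise. For a standard Gaussian $Z$, the partial derivatives $\partial_jv(Z)$ are independent and uniform on $\{0,\dots,q-1\}$. Some coordinate of $e$ has $|e_j|\ge r^{-1/2}$. Given the other derivatives, at most one value of $\partial_jv(Z)$ violates the second condition. Therefore

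$$\sup_eP\big((Z,e)\text{ is bad}\big)\le rq/k^2+1/q\to0. \tag{7}$$

**Lemma 8.1.** *There is a constant $K=K(B,D)\ge1$ such that $\tilde\ell(y|z')\le K\ell(y|z)$ for all $y,z,z'$.*

*Let $\zeta$ be a Gaussian vector in $\mathbb R^r$ whose mean has norm at most $s$. Suppose that the largest eigenvalue of its covariance lies in $[s^2T^{-2\delta},s^2]$, with unit eigenvector $e$, and that $(z,e)$ is good. Then the law of $h(z+\zeta)$ is within $o(1)$ of the uniform law in total variation, and for large $n$,*

$$E\tilde\ell(y|z+\zeta)\le(1+2\eta)\ell(y|z)\qquad\text{for all }y.$$

*Both statements are uniform in $z$ and in the law of $\zeta$.*

*Proof.* Since $D<1$, the ratio $\varphi_D(y-a)/\varphi(y-b)$ and its derivative in $a$ are bounded by a constant $K$, uniformly for $y\in\mathbb R$ and $|a|,|b|\le2B$. This proves the first claim.

We have $E|\zeta|\le2s\sqrt r$. So with probability $1-o(1)$ we have $|\zeta|<k^{-2}$, and then $v(z+\zeta)=v(z)+\nabla v(z)\cdot\zeta$. The Gaussian variable $T^\beta\nabla v(z)\cdot\zeta$ has standard deviation at least $T^\delta/(2\sqrt r)\to\infty$. It is therefore asymptotically uniform modulo 2 in total variation, which proves the claim on $h$.

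In $E\tilde\ell(y|z+\zeta)/\ell(y|z)$, replacing $g(z+\zeta)$ by $g(z)$ costs at most $K\Lambda E|\zeta|=o(1)$. Replacing $h(z+\zeta)$ by a uniform variable $V$ also costs $o(1)$. Finally, (4) gives $E\varphi_D(y-g(z)-\psi(V))\le(1+\eta)\ell(y|z)$. ∎

*Proof of (5).* Work under $\tilde P$, given $U$. For $W\in\mathcal V$, put $\Delta_W=W(\mathrm{Id}-U^TU)$. We split the integral $\tilde\pi$ according to the operator norm $\|\Delta_W\|$.

*The core.* Let $\mathcal V_*=\{W:\|\Delta_W\|\le s\}$. If $G$ is an $r\times d$ standard Gaussian matrix, then $W=(GG^T)^{-1/2}G$ has law $\mu$ and is independent of $GG^T$. When $W\in\mathcal V_*$ and $\|G\|\le3\sqrt d$, the squared Frobenius norm of $G(\mathrm{Id}-U^TU)$ is at most $9s^2rd$. This squared norm is chi-square with $N_0=r(d-r)\ge rd/2$ degrees of freedom. By (F3) and the bound $P(\chi^2_{N_0}\le uN_0)\le(eu)^{N_0/2}$,

$$\mu(\mathcal V_*)\le2(7s)^{N_0}=\exp\big(-\rho(\beta-2\delta)\mathcal C+o(n)\big).$$

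For each $W$, the likelihood ratio $\tilde\ell_W/\tilde\ell_U$ has mean 1. Moreover $\tilde\ell_U=(2\pi eD)^{-n/2}e^{o_P(n)}$. By Markov's inequality,

$$\int_{\mathcal V_*}\tilde\ell_W\,d\mu\le(2\pi eD)^{-n/2}\exp\big(-\rho(\beta-2\delta)\mathcal C+o_P(n)\big). \tag{8}$$

*The shells.* The complement of $\mathcal V_*$ is covered by the sets

$$\mathcal V_j=\{W:T^{-(j+1)\delta}<\|\Delta_W\|\le T^{-j\delta}\},\qquad j\ge0,\quad T^{-j\delta}>s .$$

There are at most $1+1/\delta$ of them. Fix $j$ and put $\nu=sT^{j\delta}<1$. We may represent the inputs as

$$X_i=X_i^0+\nu\xi_i,\qquad X_i^0=U^TUX_i+\sqrt{1-\nu^2}\,\xi_i',$$

where $\xi_i,\xi_i'$ are independent standard Gaussian vectors in $\ker U$. The responses depend on the inputs only through $UX_i$. Hence the $\xi_i$ are independent of $(X^0,Y)$.

For $W\in\mathcal V_j$, we have $WX_i=WX_i^0+\nu\Delta_W\xi_i$. The last term satisfies the conditions on $\zeta$ in Lemma 8.1. We claim that

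$$\sup_{W\in\mathcal V_j,\ |e|=1}\#\{i:(WX_i^0,e)\text{ is bad}\}=o_P(n). \tag{9}$$

Indeed, $WX_i^0$ has covariance $\mathrm{Id}-\nu^2\Delta_W\Delta_W^T$. Its law is thus within $O(s^2\sqrt r)$ of the standard Gaussian law in total variation. By (7), each index is bad with probability $o(1)$, uniformly in $(W,e)$.

The set of bad indices is determined by the signs of at most $2qrn$ affine functions of $W$, and then of at most $2n$ affine functions of $e$. By (F1), the logarithm of the number of possible sets is $O(dk\ln k+k\ln n)$. This is $o(n)$ because $L\to\infty$. So (F2) proves (9).

Now take the expectation over the $\xi_i$, given $(X^0,Y)$. It factorizes over $i$. Lemma 8.1, (9) and Markov's inequality give

$$\int_{\mathcal V_j}\tilde\ell_W(Y|X)\,d\mu\le(1+2\eta)^ne^{o_P(n)}\int_{\mathcal V_j}\ell_W(Y|X^0)\,d\mu. \tag{10}$$

Let $\Xi$ be the matrix with columns $\xi_i$. Since $d\le n$, (F3) gives, uniformly in $W\in\mathcal V_j$,

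$$\sum_i\big(g(WX_i)-g(WX_i^0)\big)^2\le\Lambda^2s^2r\|\Xi\|^2=o_P(n).$$

Since $g$ is bounded and $|Y|=O_P(\sqrt n)$, it follows that $\ln\ell_W(Y|X^0)=\ln\ell_W(Y|X)+o_P(n)$ uniformly on $\mathcal V_j$. The last integral in (10) is therefore at most $e^{o_P(n)}\pi(Y|X)$. Adding (8) and the boundedly many shells proves (5).

*Proof of (6).* Let $X_i'\in\mathbb R^d$ and $\xi_i\in\mathbb R^r$ be independent standard Gaussian vectors, independent of $U$. Represent the inputs as

$$X_i=X_i'+U^T\zeta_i,\qquad\zeta_i=\big(\sqrt{1-s^2}-1\big)UX_i'+s\xi_i. \tag{11}$$

Given $(U,X')$, the responses are independent under $\tilde P$, with densities $E\tilde\ell(y|UX_i'+\zeta_i)$. Fix a unit vector $e$. By (7), all but $o_P(n)$ indices have $(UX_i',e)$ good and $|UX_i'|\le1/s$. The second part of Lemma 8.1 applies to these indices, and the first part to the others.

Consequently, outside an event of probability $o(1)$, the law of $(U,X',Y)$ has density at most $e^{3\eta n}$ with respect to $P$. Since $3\eta<c_0t^2/B^4$, Lemma 2.2 shows that, with probability tending to one,

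$$-\ln\pi(Y|X')\le I_n(g)+\tfrac n2\ln(2\pi e)+tn .$$

Finally, for every $W$,

$$\sum_i\big(g(WX_i)-g(WX_i')\big)^2\le\Lambda^2\sum_i|\zeta_i|^2=o_P(n).$$

Hence $\ln\pi(Y|X)=\ln\pi(Y|X')+o_P(n)$, which proves (6). ∎

## 9. Proof of Theorem 3.3

By Lemma 2.1(1), $I_n/n$ is bounded. So $D_n$ stays in a compact subset of $(0,\infty)$.

*Lower bound.* This is Shannon's converse argument. For $a\in\mathbb R^n$, put $q_a(Y)=\prod_i\varphi_{D_n}(Y_i-a_i)$. Lemma 2.1(3) and the definition of $D_n$ give, uniformly in $a$,

$$\ln\frac{q_a(Y)}{\pi(Y|X)}=\mathcal C+\frac n2-\frac{|Y-a|^2}{2D_n}+o_P(n). \tag{12}$$

Given $X$, each ratio $q_a/\pi$ has mean 1. By Lemma 3.1 and Markov's inequality, the left side of (12) is at most $\mathcal C+o_P(n)$ simultaneously for all $a=(\langle f(X_i)\rangle)_i$ with $f\in\mathcal F(k,L)$. Thus $|Y-a|^2\ge nD_n-o_P(n)$ for all these vectors. Moreover,

$$|Y_i-\langle f(X_i)\rangle|\le|Y_i-f(X_i)|+1/k+(|Y_i|-k)_+, \tag{13}$$

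and $E(|Y_i|-k)_+^2\to0$ by **H-2**. Hence $\mathrm{Tr}_n\ge D_n-o_P(1)$.

Since $f_0\in\mathcal F(k,L)$, we also have $\mathrm{Tr}_n\le1+o_P(1)$. Therefore $\limsup D_n\le1$.

*Upper bound.* We may pass to a subsequence on which $I_n(f_0)/n\to I_*$, so that $D_n\to D_*=e^{-2(R-I_*)}$. If $D_*=1$, there is nothing left to prove. Otherwise fix $D\in(D_*,1)$. Choose $\rho\in[\alpha,1)$, $\beta<1$ and $\delta>0$ with $\alpha+5\delta\le\beta$ such that, for all small $t>0$,

$$I_*+5t<\tfrac12\ln D+\rho(\beta-2\delta)R. \tag{14}$$

Fix such a $t\le1/2$. Take $B_0\ge2\sqrt M/t$, so that $\|g_0-[g_0]_{B_0}\|_2\le t/2$. Then take $B\ge\max(3,B_0)$ with $3e^{-B}<c_0t^2/B^4$.

Let $g$ and $\Gamma$ be given by Lemma 3.2. For large $n$ we have $\|g-g_0\|_2\le t$, and so $I_n(g)\le I_n(f_0)+2tn$ by Lemma 2.1(2). Until the last step, $P$ denotes the model with regression function $g$.

By (6) and (14), with $\tilde P$-probability tending to one, $\pi(Y|X)$ is the larger of the two terms in (5). Then $\tilde\pi\le2e^{3\eta n}\pi$.

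Also, $\|\Gamma-g-\psi\circ h\|_2\to0$. Taking $W=U$ in the definition of $\Phi_2$ shows that $\Phi_2\le D+o_P(1)$ under $\tilde P$. The event

$$A=\{\Phi_2\le D+t,\ \ \tilde\pi\le2e^{3\eta n}\pi\}$$

depends only on $(X,Y)$, and $\tilde P(A)\ge1/2$ for large $n$. Hence $P(A)\ge e^{-3\eta n}/4$.

This exceeds the deviation bound of Lemma 2.2 for large $n$. It follows that $E\Phi_2\le D+2t$, and then that $P(\Phi_2\le D+3t)\to1$. (Transferring a property from a planted model by concentration is a device used, for instance, in [1].)

Every function $x\mapsto\Gamma(Wx)$ belongs to $\mathcal F(k,L)$. Replacing $g$ by $g_0$ moves the response vector by at most $2t\sqrt n$, with probability tending to one. In the original model we therefore have $\sqrt{\mathrm{Tr}_n}\le\sqrt{D+3t}+2t$ with probability tending to one. Let $t\to0$, and then $D\to D_*$. ∎

## 10. Proof of Theorem 3.4

Fix $B\ge1$ and $\gamma\in(0,1)$. Put $n'=\lfloor(1-\gamma)n\rfloor$, $f^*=f_0\circ O$ and $b=[b_{n'}]_B$. Let $x\sim\mathcal N(0,\mathrm{Id}_d)$ and $Z\sim\mathcal N(0,1)$ be new independent variables.

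*Step 1: the fitted model reproduces the true one.* Let $\chi(y,u)$ be one of the two functions $[y]_B^2$ and $([y]_B-u)^2$, for $|u|\le B$. We show that

$$E\chi\big(\hat f(x)+\sqrt{D_n}Z,\ b(x)\big)=E\chi\big(f^*(x)+Z,\ b(x)\big)+o(1). \tag{15}$$

Both sides will be compared with

$$\Sigma=\frac1{n-n'}\sum_{n'<i\le n}\chi(Y_i,b(X_i)).$$

The function $b$ depends only on the first $n'$ observations. So $E\Sigma$ equals the expectation on the right side of (15).

Extend the inputs to $N=n\lceil\ln k\rceil$ independent points, and let $\mathcal X$ be the unordered set of these points. Given $\mathcal X$, the training inputs are drawn from it without replacement. Let $\mathcal A$ be the set of restrictions to $\mathcal X$ of the functions $\langle f\rangle$. By Lemma 3.1, $|\mathcal A|\le e^{\mathcal C+o(n)}$.

For $a\in\mathcal A$, let $Q_a$ be the law under which the inputs are drawn in the same way, but $Y_i=a(X_i)+\sqrt{D_n}\,\varepsilon_i$. Put

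$$\bar\chi(y,u)=E\chi(y+\sqrt{D_n}Z,u),\qquad\Sigma_a=\frac1{N-n'}\sum_{n'<i\le N}\bar\chi(a(X_i),b(X_i)).$$

Fix $t>0$ and condition on the first $n'$ observations. Hoeffding's inequality, applied to the noise and then to the sampling without replacement, gives

$$Q_a(|\Sigma-\Sigma_a|>t)\le4e^{-cn},$$

where $c>0$ depends only on $t,\gamma,B$. Let $A_a$ be the event $\{q_a(Y)/\pi(Y|X)\ge e^{\mathcal C-cn/2}\}$, with $a$ evaluated at the training inputs. Given $\mathcal X$, we have $dP/dQ_a=\pi/q_a$ for the laws of $(X,Y)$. Hence

$$P\big(\exists a\in\mathcal A:\ A_a\text{ holds and }|\Sigma-\Sigma_a|>t\big)\le e^{\mathcal C+o(n)}\,e^{-\mathcal C+cn/2}\,4e^{-cn}\to0 .$$

Let $\hat a$ be the restriction of $\langle\hat f\rangle$. Theorem 3.3 and (13) give $|Y-\hat a|^2\le nD_n+o_P(n)$. By (12), the event $A_{\hat a}$ has probability tending to one. Thus $\Sigma=\Sigma_{\hat a}+o_P(1)$.

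Now condition on the first $n'$ observations, but not on $\mathcal X$. The other $N-n'$ inputs are independent Gaussian vectors, and $N/\mathcal C\to\infty$. By (F2) and Lemma 3.1,

$$\Sigma_{\hat a}=E_x\,\bar\chi\big(\langle\hat f(x)\rangle,b(x)\big)+o_P(1).$$

The function $\chi$ is Lipschitz in $y$, and constant in $y$ on each side of $[-B,B]$. So $\bar\chi(\langle y\rangle,u)-\bar\chi(y,u)\to0$ uniformly. All the quantities are bounded, and taking expectations proves (15).

*Step 2: removing the clipping.* Let $\|\cdot\|$ be the $L^2$ norm over all the randomness, with functions evaluated at $x$. The constants below depend only on $M$, and $n$ is large. Put

$$F=[\hat f]_B,\qquad\tilde Y=[\hat f+\sqrt{D_n}Z]_B .$$

The first choice of $\chi$ in (15) gives $\|\tilde Y\|\le C$. By the symmetry of $Z$,

$$P(|\hat f|>B/2)\le2P(|\tilde Y|\ge B/2)\le C/B^2 .$$

The difference $\tilde Y-F-\sqrt{D_n}Z$ is at most $\sqrt{D_n}|Z|$ in absolute value. It vanishes when $|\hat f|$ and $\sqrt{D_n}|Z|$ are both at most $B/2$. Since $Z$ is independent of $\hat f(x)$, its norm is at most $C/B$.

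The fourth moments of $f^*+Z$ and $b_{n'}$ are bounded. Therefore

$$\|[f^*+Z]_B-(f^*+Z)\|\le C/B,\qquad\|b-b_{n'}\|\le C/B .$$

The martingale property of posterior means gives $\|b_n-b_{n'}\|^2=\mathcal E_{n'}-\mathcal E_n$.

The second choice of $\chi$ in (15) says that $\|\tilde Y-b\|^2=\|[f^*+Z]_B-b\|^2+o(1)$. Making the above substitutions, we obtain

$$\|F-b_n\|^2+D_n=\mathcal E_n+1+O\big(1/B+\sqrt{\mathcal E_{n'}-\mathcal E_n}\big)+o(1).$$

As $F$ is a function of the data and $b_n$ is the posterior mean,

$$\mathrm{Te}_{n,B}=1+\|F-f^*\|^2=1+\|F-b_n\|^2+\mathcal E_n .$$

Combine the last two displays. Then let $n\to\infty$ and $\gamma\to0$, using **H-3**. ∎

## 11. Proof of Proposition 2

*Part 1.* In the Lipschitz case, Lemma 2.1(4) gives $I_n=o(n)$.

In the other case, apply Lemma 3.2(1) with any fixed $\rho>0$ and a large $B_0$. Parts 2 and 4 of Lemma 2.1 give $\limsup I_n/n\le\rho R+2\sqrt M/B_0$, which is arbitrarily small.

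In both cases $G_m\le I_n/m\to0$ for $n/2\le m\le n$. So $\mathcal E_m\to0$ in this range, by Lemma 2.1(1).

*Part 2.* Choose $\rho,\beta<1$ with $\rho\beta=\lambda$, and put $D=1/(1+S)$. For a fixed $B$, consider

$$f^B(x)=D^{-1/2}\psi(h(U_0x)).$$

Write $\omega_B$ for quantities that tend to 0 as $B\to\infty$. By (11), (7) and Lemma 8.1, the variable $h(Z)$ is asymptotically uniform when $Z$ is standard Gaussian. By (4), $\|f^B\|_2^2=S+\omega_B+o(1)$, and the fourth moment of $f^B$ is at most $4S^2$ for large $n$.

Let $m=\lfloor cn\rfloor$ with $c>0$ fixed. The Lipschitz constant of $f^B$ is $T^{\beta+o(1)}$. Parts 1 and 4 of Lemma 2.1 give

$$I_m(f^B)\le\min(\lambda\mathcal C,mC_S)+(\omega_B+o(1))n .$$

For the reverse inequality, apply (5) with $g=0$ and sample size $m$. After division of the responses by $\sqrt D$, the model $\tilde P$ is the regression model for $f^B$. Lemma 2.1(3) therefore gives

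$$-\ln\tilde\pi=I_m(f^B)+\tfrac m2\ln(2\pi eD)+o_P(n).$$

Here $\pi=\prod_i\varphi(Y_i)$, so under $\tilde P$ we have $-\ln\pi=\frac m2\ln(2\pi e)+(\omega_B+o_P(1))n$. Substituting in (5) and letting $\delta\to0$, we get

$$I_m(f^B)\ge\min(\lambda\mathcal C,mC_S)-(\omega_B+o(1))n .$$

By Lemma 3.2(2) with $g_0=0$, the function $f^B$ agrees with a bounded network outside a set of probability $o(1)$. This network has width at most $(1+\rho)k/2$ and depth $(\beta+o(1))L$. By Lemma 2.1(2), it satisfies the same information bounds. Letting $B\to\infty$ slowly enough, we obtain networks $f_0$ that satisfy **H-2**, $\|f_0\|_2^2\to S$, and

$$I_{\lfloor cn\rfloor}(f_0)/n\to\min(\lambda R,cC_S)\qquad\text{for every rational }c>0. \tag{16}$$

If $\lambda R<C_S$, the limit in (16) is constant for $c$ near 1. Since $G_m$ is nonincreasing, $G_{\lfloor(1-\gamma)n\rfloor}\to0$ for small $\gamma$. Hence $\mathcal E_{\lfloor(1-\gamma)n\rfloor}\to0$.

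If $\lambda R>C_S$, the limit in (16) has slope $C_S$ for $c$ near 1, so $G_n\to C_S$. Lemma 2.1(1) gives $\liminf\mathcal E_n\ge S$. Since $\mathcal E_n\le\mathcal E_m\le\|f_0\|_2^2$ for $m\le n$, all these Bayes errors tend to $S$.

In both cases **H-3** holds. ∎
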